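# The Sample Complexity of Locally Private Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many users are needed for independent component analysis (ICA) under local differential privacy. For $\varepsilon\le1$, recovering every column of a $d\times d$ mixing matrix to error $\alpha$ takes $\tilde\Theta\big((d^4+d^3/\alpha^2)/\varepsilon^2\big)$ users. A polynomial-time protocol attains this bound with one bit per user. The lower bound is unconditional and allows full interaction. It shows that below about $d^4/\varepsilon^2$ users, no protocol finds a vector that correlates with any column much better than a random guess does. Without interaction, the requirement at constant accuracy rises to $\tilde\Theta(d^5/\varepsilon^2)$. Our main tool is a resampling argument on the orthogonal group, which applies even after the protocol has learned a good deal about the mixing matrix.

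## 1 Introduction

Independent component analysis recovers an invertible matrix $A$ from samples $x=As$, where $s$ has independent non-Gaussian coordinates [8, 13, 15]. It is a basic model of unsupervised feature learning. It is also widely applied to sensitive data such as brain recordings, and this has led to work on differentially private ICA [16]. In the *local* model of privacy [20], each sample belongs to a user who randomizes everything that she discloses. To our knowledge, the sample complexity of ICA in this model has been unknown, even up to polynomial factors.

Standard methods leave a wide gap. Fisher information gives a lower bound of order $d^3/\varepsilon^2$ at constant accuracy. A privately released fourth-moment tensor becomes accurate in operator norm with about $d^5/\varepsilon^2$ users, and even then no efficient way to decompose it is known.

We show that the correct exponent is four. Our protocol runs a noisy power iteration on matrices and finds all $d$ columns for about the cost of finding one. The lower bound is the harder part. With $d^3/\varepsilon^2$ users a protocol already learns something about $A$, so we cannot argue that its transcript is nearly independent of $A$. We show that what it learns remains spread evenly over the columns until about $d^4/\varepsilon^2$ users have spoken.

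### 1.1 Related work

**ICA without privacy.** Auddy and Yuan [4] show that order $d$ samples suffice statistically, and identify $d^2$, up to logarithms, as the threshold for low-degree algorithms. Our protocol uses three known devices: the cumulant operator on matrices [7], random contraction [21], and the FastICA update [15].

**Private spectral methods.** Hardt and Price [14] analyze the noisy matrix power method with separate bounds on the whole noise and on its part along the signal. Wang and Anandkumar [24] do the same for the tensor power method, and recover the top component of a tensor under entrywise privacy. Our utility proof uses a pair of bounds of this kind. Private tensor factorization and private ICA across several data-holding sites are studied in [16, 17]. These works concern other privacy models.

**Lower bounds under local constraints.** General techniques appear in [1, 5, 10, 11, 19]. Our bound on the accuracy term combines the Fisher information method of [5] with a log-Sobolev inequality, as in [2]. Dudeja and Hsu [12] prove communication lower bounds for models with one hidden direction. Simchowitz, El Alaoui and Recht [22] bound the query complexity of PCA by stopping when a query first correlates with the signal. We stop in a similar way. The new difficulty is that the hidden object is a whole orthonormal basis, so one direction cannot be changed without moving the others.

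### 1.2 Notation and preliminaries

The columns of $A$ are $a_1,\dots,a_d$. For a tensor $M$ of order $\ell$, let $M(v_1,\dots,v_\ell)$ be its multilinear form, $\|M\|_{\rm op}$ the supremum of that form over unit vectors, and $\|M\|_{\max}$ its largest absolute entry. The tensor $M\circ A$ has entries $M(a_{j_1},\dots,a_{j_\ell})$. Constants $c,C>0$ may change from line to line. They are absolute in the lower bounds and depend only on $K$ below in the upper bounds. Throughout, $\varepsilon\in(0,1]$, $\alpha\in(0,1/4]$, and $d$ exceeds a sufficiently large constant.

**Assumption 1.1 (ICA model).** For a known constant $K\ge1$, the singular values of $A$ lie in $[1/K,K]$. The sources $s_j$ are independent, with mean zero, unit variance and $\mathbb Ee^{ts_j}\le e^{K^2t^2/2}$ for all $t$. Their fourth cumulants $\kappa_j=\mathbb Es_j^4-3$ satisfy $|\kappa_j|\ge1/K$.

We fix $\bar\kappa\ge1$, depending only on $K$, with $|\kappa_j|\le\bar\kappa$. An estimate is *$\alpha$-accurate* if $\|\hat a_j-a_j\|_2\le\alpha$ for all $j$, after permuting its columns and changing their signs.

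**Definition 1.1 (Local privacy [19, 20]).** Each of $n$ users holds an independent sample. At each of $N$ steps, the public randomness and the earlier messages determine a user. She posts a finite bit string computed from these, her sample and her private randomness. The protocol is *$\varepsilon$-locally private* if, for every value of the public randomness, changing one sample changes the probability of any transcript by a factor of at most $e^\varepsilon$. It is *non-interactive* if each user posts one message without seeing the others.

## 2 Lower Bounds for Interactive Protocols

Our hard instances are noisy binary sources. For orthogonal $A$, let $P_A$ be the law of
$$x=A\big(\rho\sigma+\sqrt{1-\rho^2}\,z\big),\qquad \rho=0.9,$$
where $\sigma$ is uniform on $\{\pm1\}^d$ and $z\sim\mathcal N(0,I)$ is independent of it. Here $\kappa_j=-2\rho^4<-1$, so Assumption 1.1 holds for every $K\ge1$.

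**Theorem 2.1 (Cost of finding one component).** There is an absolute constant $C_0$ with the following property. Let $A$ be Haar distributed on $O(d)$, and let an $\varepsilon$-locally private protocol output a unit vector $\hat u$ from samples of $P_A$. Put $L=\ln(dN)$. If $1+n\varepsilon^2\le d^4/L^{C_0}$, then
$$\Pr\Big[\max_j|\langle\hat u,a_j\rangle|>L^2/\sqrt d\Big]\le1/d .$$

**Theorem 2.2 (Cost of accuracy).** There are absolute constants $c,\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. If an $\varepsilon$-locally private protocol is $\alpha$-accurate with probability at least $2/3$ under every $P_A$, then $n\ge cd^3/(\alpha^2\varepsilon^2)$.

The proofs are in Appendices A and B. We make three remarks on Theorem 2.1.

1. *Interaction.* A user may speak many times. The number of messages enters only through its logarithm.
2. *One non-Gaussian source is easier.* Suppose that $A$ is orthogonal and only $s_1$ is non-Gaussian. Then $\mathbb E[(\|x\|^2-d)\langle u,x\rangle x]-2u=\kappa_1\langle a_1,u\rangle a_1$. The noisy power method [14], with Lemma C.1 below, finds $a_1$ to constant accuracy from $\tilde O(d^3/\varepsilon^2)$ users. For identically distributed sources, the same expectation is a multiple of $u$ and reveals nothing.
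3. *Source of the exponent.* For a fixed unit vector $u$, the moment $\mathbb E\langle u,x\rangle^4$ varies with $A$ on the scale $d^{-3/2}$. Each column contributes only about $d^{-2}$ to it. The proof shows that resampling a few columns moves every statistic used by the protocol by about $d^{-2}$, although the statistics are chosen adaptively.

**Implications.** An algorithm that makes $q$ statistical queries of tolerance $\tau$ can be simulated by $\tilde O(q/\tau^2)$ users with $\varepsilon=1$ [20]. Hence every statistical query algorithm that finds a component in this model has $q/\tau^2\ge d^4/\operatorname{polylog}(d)$.

## 3 Locally Private Cumulant Iteration

Let $\Sigma=AA^\top$. The matrix $O=\Sigma^{-1/2}A$ is orthogonal, and we call its columns $o_j$. The cumulant operator of the whitened data is
$$\mathcal T(G)=\sum_j\kappa_j\,(o_j^\top Go_j)\,o_jo_j^\top .$$
It annihilates the part of $G$ that is off-diagonal in the basis $O$. Algorithm 2 uses private evaluations of $\mathcal T$ to remove this part from a few random matrices while preserving their diagonals. Random combinations of the results then expose every $o_j$, at no further cost in users.

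> **Algorithm 1: $\mathrm{Mean}(\phi,\beta,m)$**
>
> **Input:** a map $\phi$ into a Euclidean space, a scale $\beta$, and $m$ fresh users. Put $L=\ln(d/(\alpha\varepsilon))$ and $\lambda=\beta L^6$.
>
> 1. For each user $i$, publish an independent standard Gaussian vector $g_i$ in that space.
> 2. User $i$ clips $\langle g_i,\phi(x_i)\rangle/\lambda$ to a number $t_i\in[-1,1]$. She posts a random sign $b_i$ with mean $\varepsilon t_i/3$.
>
> **Output:** $\frac{3\lambda}{\varepsilon m}\sum_ib_ig_i$.

> **Algorithm 2: Locally private ICA**
>
> **Parameters:** $k=\lceil L\rceil$, $p=\lceil L^3\rceil$, $m_1=\lceil d^4L^{38}/\varepsilon^2\rceil$, $m_2=\lceil d^2L^{20}/(\alpha\varepsilon)^2\rceil$, and a large constant $C_K$.
>
> 1. *Whitening.* Let $\hat\Sigma=\mathrm{Mean}(xx^\top,C_Kd,m_1+dm_2)$. Stop if it is not positive definite. Write $z=\hat\Sigma^{-1/2}x$. For symmetric $G$, let $\hat{\mathcal T}(G)$ denote a fresh evaluation of
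> $$\mathrm{Mean}\big((z^\top Gz-\operatorname{tr}G)(zz^\top-I),\ C_Kd^{3/2}\|G\|_{\rm op},\ m_1\big)-2G .$$
> 2. *Initialization.* For $i\le p$, let $G_i=W_i=(Z_i+Z_i^\top)/2$, where the $Z_i$ are independent standard Gaussian matrices.
> 3. *Cleaning.* Apply $k+1$ phases to each $G=G_i$. A phase sets $X\leftarrow G$, repeats $X\leftarrow X-\bar\kappa^{-2}\hat{\mathcal T}(\hat{\mathcal T}(X))$ for $k$ steps, and sets $G\leftarrow G-X$.
> 4. *Extraction.* Draw $\lceil2d^3L^2\rceil$ independent vectors $\xi\sim\mathcal N(0,I_p)$. For each, accept the top eigenvector of $\sum_i\xi_iG_i$ if the two largest eigenvalues differ by at least $\|\xi\|_2$. Keep a maximal set of accepted vectors whose pairwise inner products are below $1/2$ in absolute value. Stop unless there are $d$ of them.
> 5. *Refinement.* For each kept vector $u$, repeat $k$ times: replace $u$ by $\mathrm{Mean}(\langle u,z\rangle^3z,C_K\sqrt d,m_2)-3u$ and normalize.
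>
> **Output:** the vectors $\hat\Sigma^{1/2}u$.

Matrix-valued calls to Algorithm 1 work in the space of symmetric matrices.

**Theorem 3.1 (Privacy).** Algorithm 2 is $\varepsilon$-locally private.

*Proof.* Each user posts one bit. Given the public randomness and the past, her sample changes its probability by a factor of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. ∎

**Theorem 3.2 (Recovery of all components).** Under Assumption 1.1, Algorithm 2 is $\alpha$-accurate with probability at least $1-1/d$. It uses at most $(d^4+d^3/\alpha^2)L^{44}/\varepsilon^2$ users and $O(L^2)$ rounds, and runs in time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$.

The proof is in Appendix C. Combined with Section 2, it gives our main result.

**Corollary 3.1.** Fix $K\ge1$ and let $\alpha\le\alpha_0$. Among $\varepsilon$-locally private protocols with polynomially many messages, the least number of users that gives an $\alpha$-accurate estimate with probability $2/3$ under Assumption 1.1 is
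$$\tilde\Theta\Big(\frac{d^4}{\varepsilon^2}+\frac{d^3}{\alpha^2\varepsilon^2}\Big),$$
where $\tilde\Theta$ hides powers of $\ln(d/(\alpha\varepsilon))$.

## 4 Non-interactive Protocols

**Theorem 4.1.** (a) In the setting of Theorem 2.1, suppose that the protocol is non-interactive and assume only that $1+n\varepsilon^2\le d^5/L^{C_0}$. Then $\Pr[\max_j|\langle\hat u,a_j\rangle|\ge1/2]\le1/d$.

(b) Under Assumption 1.1, a non-interactive $\varepsilon$-locally private protocol with $\tilde O(d^5/(\alpha^2\varepsilon^2))$ users is $\alpha$-accurate with probability at least $1-1/d$.

**Comparison with one-shot release.** The protocol in part (b) releases the second and fourth moments and then searches exhaustively. By part (a), no other one-shot release does substantially better at constant accuracy. Interaction therefore saves a factor of $d$, up to logarithms, and polylogarithmically many rounds achieve the whole saving. The proof is in Appendix D.

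## 5 Conclusion

We have determined the sample complexity of locally private ICA up to logarithmic factors, and shown that interaction is necessary to attain it. We have not optimized the logarithms. Our results leave open the regime $\varepsilon\gg1$, the optimal dependence on $K$, and the number of users required by non-interactive protocols that run in polynomial time.

## Appendix A. Proof of Theorem 2.1

In this appendix $L=\ln(dN)$, and no constant depends on $C_0$. The hypothesis gives $d\ge L^{C_0/4}$. By taking $C_0$ large, we may therefore assume that $d$ exceeds any fixed power of $L$. We fix the public randomness and pad all transcripts to length $N$.

### A.1 Main argument

The probability of a transcript prefix $y$ factors as $\prod_iq_i(y,x_i)$, and $q_i$ changes only when user $i$ speaks. We discard prefixes of probability zero. Privacy then gives $0<q_i(y,x)\le e^\varepsilon q_i(y,x')$ for all $x,x'$. Thus
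$$q_i(y,x)\ \propto\ 1+2\varepsilon f_{i,y}(x)\quad\text{for some } f_{i,y}:\mathbb R^d\to[0,1]\text{ with infimum }0. \tag{1}$$
For a law $P$ on $\mathbb R^d$, write $P[y]=\prod_i\int q_i(y,x)\,dP(x)$ and $P[\mathcal E]=\sum_{y\in\mathcal E}P[y]$. An *antichain* is a set of prefixes none of which extends another.

**Lemma A.1 (Change of measure).** For laws $P,P'$, let $\delta_i(y)=\int q_i(y,\cdot)\,dP'\big/\int q_i(y,\cdot)\,dP-1$. If $\sum_i\delta_i(y)^2\le V$ on an antichain $\mathcal E$, then $P[\mathcal E]\le e^{CV}P'[\mathcal E]^{1/3}$.

Let $F_f(A)=\int f\,dP_A$. For $P=P_A$ and $P'=P_{A'}$, privacy and (1) give
$$\delta_i(y)^2\le\min\big\{3,\ 4\varepsilon^2\big(F_{f_{i,y}}(A')-F_{f_{i,y}}(A)\big)^2\big\}. \tag{2}$$

We next describe how to resample columns. Let $D=\lceil C_1\ln d\rceil$, where $C_1$ is fixed in Lemma A.5, and let $r_0=\lceil L^7\rceil$. Split $[d]$ into blocks $S_1,\dots,S_b$ of size $r_0$, except that the last has size in $[16r_0,17r_0)$. Put $J_k=S_k\cup\dots\cup S_b$. Let $\mathcal J$ consist of

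- the pairs $(S,[d])$ with $1\le|S|\le D$, and
- the pairs $(S_k,J_k)$ with $k\le b$.

Then $|\mathcal J|\le e^{CL^2}$.

Fix $(S,J)\in\mathcal J$. Let $E_S$ be the matrix with columns $e_j$, $j\in S$. Let $G\in\mathbb R^{d\times|S|}$ have independent standard Gaussian entries in the rows indexed by $J$, and zeros elsewhere. Then $W=G(G^\top G)^{-1/2}$ is a uniform orthonormal frame in $\mathbb R^J$. The *$(S,J)$-move* is an orthogonal matrix $R$, chosen measurably from $G$, that satisfies $RW=E_S$ and fixes every vector orthogonal to $\operatorname{span}(E_S,G)$.

Let $O(J)$ be the group of orthogonal matrices that fix $e_j$ for all $j\notin J$. A set $\mathcal B\subseteq O(d)$ is *$(S,J)$-local of level $\beta$* if both of the following hold:

- membership depends only on the columns indexed by $S\cup J^c$;
- $\Pr_V[AV\in\mathcal B]\le\beta$ for every $A$, where $V$ is Haar on $O(J)$.

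**Lemma A.2 (Resampling).** If $\mathcal B$ is $(S,J)$-local of level $\beta$ and $R$ is the $(S,J)$-move, then $\Pr_R[A'R^\top\in\mathcal B]\le\beta$ for every $A'\in O(d)$.

The central lemma says that a statistic is insensitive to all moves unless a rare local event occurs.

**Lemma A.3 (Stability).** For every measurable $f:\mathbb R^d\to[0,1]$ there are sets $\mathcal B_{S,J}(f)$, $(S,J)\in\mathcal J$, each $(S,J)$-local of level $e^{-L^3}$, with the following property. If $A$ lies outside their union $\mathcal B(f)$, then the move $R$ of every pair in $\mathcal J$ satisfies
$$\mathbb E_R\big(F_f(AR)-F_f(A)\big)^2\le L^C/d^4 .$$

*Proof of Theorem 2.1.* For a nonempty prefix $y$ with last speaker $i$, put $\mathcal B_{S,J}(y)=\mathcal B_{S,J}(f_{i,y})$. If $y$ is a full transcript and $(S,J)=(\{j\},[d])$, add to this set the event $|\langle\hat u(y),a_j\rangle|>L^2/\sqrt d$. That event has Haar probability at most $2e^{-L^4/2}$. All these sets are therefore local of level $2e^{-L^3}$.

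Call $y$ *bad for $A$* if $A\in\mathcal B_{S,J}(y)$ for some pair. It suffices to show that the transcript rarely has a bad prefix. Let $\mathcal E_{S,J}(A)$ be the antichain of prefixes $y$ such that $A\in\mathcal B_{S,J}(y)$ and no proper prefix of $y$ is bad for $A$.

Fix $(S,J)$, let $R$ be its move, and take $y\in\mathcal E_{S,J}(A)$. For every user other than the last speaker, either $f_{i,y}=0$ or $f_{i,y}$ is the function attached to a proper prefix of $y$. In the second case $A\notin\mathcal B(f_{i,y})$. So (2) and Lemma A.3, with $A'=AR$, give
$$\mathbb E_R\sum_i\delta_i(y)^2\le3+4n\varepsilon^2L^C/d^4\le4 .$$
Each $y\in\mathcal E_{S,J}(A)$ thus satisfies $\sum_i\delta_i(y)^2\le8$ with probability at least $1/2$ over $R$. For each $R$, apply Lemma A.1 to the prefixes that do. Averaging over $R$ gives
$$P_A[\mathcal E_{S,J}(A)]\le C\,\mathbb E_R\,P_{AR}[\mathcal E_{S,J}(A)]^{1/3}. \tag{3}$$

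When $A$ is Haar distributed, $A'=AR$ is Haar distributed and independent of $R$. A transcript $Y$ generated from $P_{A'}$ is then also independent of $R$. By Lemma A.2,
$$\mathbb E_{A,R}\,P_{AR}[\mathcal E_{S,J}(A)]\le\sum_{t\le N}\Pr\big[A'R^\top\in\mathcal B_{S,J}(Y_{\le t})\big]\le2Ne^{-L^3}.$$
Average (3) over $A$, apply Jensen's inequality, and sum over $\mathcal J$. The probability of a bad prefix is at most $Ce^{CL^2}(2Ne^{-L^3})^{1/3}\le1/d$. ∎

### A.2 Proofs of the lemmas

*Proof of Lemma A.1.* The signed measure $P''=(3P-P')/2$ has total mass one, and
$$P''[y]=P[y]\prod_i(1-\delta_i(y)/2).$$
Privacy gives $\delta_i\in[e^{-1}-1,e-1]$, so $P''[y]\ge0$. By Fubini's theorem, these weights are additive on the tree of prefixes, and the root has weight one. Hence $P''[\mathcal E]\le1$.

On the same interval, $(1+\delta)(1-\delta/2)^2=1-\frac34\delta^2+\frac14\delta^3$ is positive, and therefore at least $e^{-C\delta^2}$. Thus $P[y]^3\le e^{CV}P'[y]P''[y]^2$ on $\mathcal E$. Take cube roots, sum over $\mathcal E$, and apply Hölder's inequality. ∎

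*Proof of Lemma A.2.* The matrix $A'R^\top$ agrees with $A'$ in the columns outside $J$. Its columns in $S$ are $A'R^\top E_S=A'W$. So its columns in $S\cup J^c$ have the same law as those of $A'V$, with $V$ Haar on $O(J)$. ∎

Lemma A.3 needs two preparations. The first is a case of the Brascamp–Lieb inequalities of [6], and we include its short proof. Norms of functions on the sphere refer to the uniform probability measure.

**Lemma A.4.** Let $u_1,\dots,u_q$ be unit vectors, with $q<d$ and $2\|\sum_iu_iu_i^\top\|_{\rm op}\le p$. For continuous $g$ on the sphere and Haar $A$, we have $\mathbb E\prod_i|g(Au_i)|\le\|g\|_p^q$.

*Proof.* Since $q<d$, we may take $A$ Haar on $SO(d)$. By approximation, assume that $|g|^p$ is smooth and positive. Give $SO(d)$ the Frobenius metric, and let $e^{v_i}$ be the heat flow at time $t$ started from $A\mapsto|g(Au_i)|^p$.

By invariance, $v_i$ depends only on $Au_i$. Its gradient, viewed as a skew matrix, therefore lies in the range of the orthogonal projection $\Pi_iX=Xu_iu_i^\top+u_iu_i^\top X$. For skew $X$,
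$$\sum_i\|\Pi_iX\|_F^2=2\sum_i\|Xu_i\|_2^2\le p\|X\|_F^2 .$$
By duality, $\|\sum_i\nabla v_i\|^2\le p\sum_i\|\nabla v_i\|^2$. Put $v=\sum_iv_i/p$. Since $\partial_tv_i=\Delta v_i+\|\nabla v_i\|^2$, integration by parts gives
$$\frac d{dt}\mathbb Ee^{v}=\mathbb E\,e^v\Big(\frac1p\sum_i\|\nabla v_i\|^2-\|\nabla v\|^2\Big)\ge0 .$$
Compare $t=0$ with $t\to\infty$. ∎

Now fix $f$. For a unit vector $u$, let $h(u)=\mathbb Ef(\rho\sqrt d\,u+\sqrt{1-\rho^2}\,z)$, so that $F_f(A)=\mathbb E_\sigma h(A\sigma/\sqrt d)$. Let $h_\ell$ be the component of $h$ in the spherical harmonics of degree $\ell$. Then $\|h_\ell\|_2\le1$, and $h_\ell(u)=d^{\ell/2}M_\ell(u,\dots,u)$ for a symmetric traceless tensor $M_\ell$. Put $g=h-\sum_{\ell\le D}h_\ell$.

**Lemma A.5 (High degrees).** If $C_1$ is large enough, the set $H=\{A:\mathbb E_\sigma|g(A\sigma/\sqrt d)|>d^{-2}\}$ has Haar measure at most $e^{-d/L^3}$.

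*Proof.* Let $x=\rho\sqrt d\,u+\sqrt{1-\rho^2}\,z$ and $t=\langle x,u\rangle/\|x\|$. The law of $(\|x\|,t)$ does not depend on $u$. Given this pair, $x/\|x\|$ is uniform among unit vectors whose inner product with $u$ is $t$. So $h$ is a mixture of the spherical averages in Lemma E.2, each applied to a function bounded by one. That lemma gives
$$\|g\|_2\le\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^{D/2}\le0.92^D+e^{-cd},$$
because $t$ concentrates at $0.9$ and $\zeta$ at $0$.

Lemma E.1 gives $\|g\|_{2.1}\le(D+2)\,1.1^{D/2}$. Since $0.92\sqrt{1.1}<1$, a large $C_1$ and Hölder's inequality yield
$$\|g\|_{2.04}\le(\|g\|_2\|g\|_{2.1})^{1/2}\le d^{-3}.$$
Also $\|g\|_\infty\le d^D$ by Lemma E.2.

Let $q=\lceil d/L^3\rceil$, and let $u_1,\dots,u_q$ be independent copies of $\sigma/\sqrt d$. By Lemma E.3, $\|\sum_iu_iu_i^\top\|_{\rm op}\le1.02$ except with probability $2e^{-cd}$. Markov's inequality and Lemma A.4 give
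$$\Pr[A\in H]\le d^{2q}\,\mathbb E\prod_{i\le q}|g(Au_i)|\le d^{2q}\big(d^{-3q}+2e^{-cd}d^{Dq}\big)\le e^{-q}.$$
The last step uses $Dq\ln d\le Cd/L$. ∎

*Proof of Lemma A.3.*

**Step 1: expansion.** We have
$$F_f(A)=h_0+\sum_{\ell=1}^D\langle M_\ell\circ A,\mathbb E\sigma^{\otimes\ell}\rangle+\mathbb E_\sigma g(A\sigma/\sqrt d).$$
Expand $\mathbb E\sigma^{\otimes\ell}$ in cumulants, as a sum over partitions of the $\ell$ positions. Each part forces its indices to be equal. Parts of odd size contribute zero. A part of size two takes a trace of $M_\ell\circ A$, which is also zero. So all parts have even size at least four.

There are at most $\ell^\ell$ partitions. The cumulant of order $k$ of a random sign is at most $k^k$ in absolute value, and the fourth is $-2$. Hence
$$\Big|F_f(A)-h_0+2\sum_jM_4(a_j,a_j,a_j,a_j)\Big|\le\sum_{\substack{6\le\ell\le D\\ \ell\text{ even}}}\ell^{2\ell}d^{\lfloor\ell/4\rfloor}\|M_\ell\circ A\|_{\max}+\mathbb E_\sigma|g(A\sigma/\sqrt d)|. \tag{4}$$

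**Step 2: local events for low degrees.** Put $\mu_\ell=(L^2/\sqrt d)^\ell$. For $|S|\le D$, let $\mathcal B_{S,[d]}(f)$ be the event that $|M_\ell(a_{j_1},\dots,a_{j_\ell})|>\mu_\ell$ for some $1\le\ell\le D$ and some $j_1,\dots,j_\ell\in S$.

With independent random signs $\tau_i$ and $v=\sum_i\tau_ie_{j_i}$, polarization gives
$$M_\ell(a_{j_1},\dots,a_{j_\ell})=\frac1{\ell!}\,\mathbb E_\tau\big[\tau_1\cdots\tau_\ell\,M_\ell(Av,\dots,Av)\big].$$
Here $\|v\|\le\ell$, and $Av$ has a uniform direction when $A$ is Haar and $v\ne0$. By Lemma E.1, the $L^q$ norm of the left side is at most $(e^2q/d)^{\ell/2}$. Markov's inequality with $q=2L^3$ shows that it exceeds $\mu_\ell$ with probability at most $e^{-2L^3}$. There are at most $D^{D+1}$ tuples, so $\mathcal B_{S,[d]}(f)$ is local of level $e^{-L^3}$.

**Step 3: local events for high degrees.** Let $H^+$ consist of $H$ and of all $A$ such that $\Pr_R[AR\in H]>d^{-4}$ for the move of some pair in $\mathcal J$. Moves preserve Haar measure. By Markov's inequality and Lemma A.5, the measure of $H^+$ is at most $(1+|\mathcal J|d^4)e^{-d/L^3}<e^{-d/L^4}$.

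Let $\pi_k(A)=\Pr_V[AV\in H^+]$ with $V$ Haar on $O(J_k)$, and let $\pi_{b+1}$ be the indicator of $H^+$. The function $\pi_k$ depends only on the columns outside $J_k$, and $\pi_k(A)=\mathbb E_V\pi_{k+1}(AV)$. By Markov's inequality,
$$\mathcal B_{S_k,J_k}(f)=\{A:\pi_{k+1}(A)>e^{L^3}\pi_k(A)\}$$
is $(S_k,J_k)$-local of level $e^{-L^3}$. If $A$ avoids all these sets, then $\pi_{b+1}(A)\le e^{bL^3}\pi_1<1$, because $b\le d/L^7$. Hence $A\notin H^+$.

**Step 4: effect of a move.** Fix $A\notin\mathcal B(f)$ and put $Q_\ell=M_\ell\circ A$, so that $\|Q_\ell\|_{\max}\le\mu_\ell$. Fix $(S,J)\in\mathcal J$, and let $r=|S|\le17r_0$ and $m=|J\setminus S|$. Either $m=0$ or $m\ge16\max\{r,r_0\}$.

Let $U=[E_S,\ G'/\sqrt m]$, where $G'$ is $G$ with the rows in $S$ set to zero. If $m=0$, let $U=E_S$. The columns of $U$ span $\operatorname{span}(E_S,G)$. By Lemma E.3, the least singular value of $U$ is at least $1/2$, except with probability $e^{-r_0/2}$.

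Let $\mathcal V$ consist of the standard basis vectors and the columns of $U$. Consider a fixed tensor $Q$ of order $\ell\le D$, evaluated on a tuple from $\mathcal V$ in which $k$ positions hold Gaussian columns. Monomials in independent standard Gaussians have nonnegative expectations. So an even moment of this value can only increase if every entry of $Q$ is replaced by $\|Q\|_{\max}$. After that replacement, the value is $\|Q\|_{\max}$ times a product of $k$ standard Gaussians, possibly repeated. For even $q$, its $L^q$ norm is therefore at most $(kq)^{k/2}\|Q\|_{\max}$.

Take $q\in[L^{5/2},2L^{5/2}]$ and a union bound over $e^{CL^2}$ tuples. With probability at least $1-d^{-4}$, the singular value bound holds and
$$|Q(v_1,\dots,v_\ell)|\le L^{2\ell}\|Q\|_{\max}\qquad\text{for all }v_1,\dots,v_\ell\in\mathcal V, \tag{5}$$
simultaneously for $Q=Q_1,\dots,Q_D$ and for the matrix $\tilde Q_{jl}=Q_4(e_j,e_j,e_j,e_l)$. We work on this event.

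Write $R=I+UZU^\top$. With $U^+$ the pseudoinverse, $Z=U^+(R-I)(U^+)^\top$ and $ZU^\top=U^+(R-I)$. So $\|Z\|_{\rm op}\le8$ and $\|ZU^\top\|_{\rm op}\le4$. Thus $Re_j=e_j+Uw_j$, where $w_j=ZU^\top e_j$ satisfies
$$\sum_j\|w_j\|_1^2\le2r\|ZU^\top\|_F^2\le64r^2 . \tag{6}$$
In particular, (5) gives $\|Q_\ell\circ R\|_{\max}\le(1+8r)^\ell L^{2\ell}\mu_\ell$. At both $A$ and $AR$, the sum on the right of (4) is therefore at most
$$\frac{L^C}{d^2}+\sum_{\ell\ge8}\Big(\frac{L^{14}}{d^{1/4}}\Big)^\ell\le\frac{L^{C}}{d^2},$$
where the first term covers $\ell=6$.

For the quartic term, expand $\sum_jQ_4(Re_j,Re_j,Re_j,Re_j)$ in powers of $Uw_j$. The constant part is the value of the quartic term at $A$. If $u_a$ denote the columns of $U$, the linear part is
$$4\sum_jQ_4(e_j,e_j,e_j,Uw_j)=4\sum_{a,a'}Z_{aa'}\,\tilde Q(u_{a'},u_a).$$
By (5), its absolute value is at most $Cr^2L^4\mu_4$. By (5) and (6), the remaining parts total at most
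$$CL^8\mu_4\sum_j\big(\|w_j\|_1^2+\|w_j\|_1^4\big)\le Cr^4L^8\mu_4 .$$
Both bounds are at most $L^C/d^2$.

Finally, $A\notin H^+$. So the last term of (4) is at most $d^{-2}$ at $A$, and also at $AR$ except with probability $d^{-4}$. We conclude that $|F_f(AR)-F_f(A)|\le L^C/d^2$ with probability at least $1-2d^{-4}$. The difference never exceeds one, and the lemma follows. ∎

## Appendix B. Proof of Theorem 2.2

Fix the public randomness. Let $A=e^\Theta$, where $\Theta$ is skew and its $k=d(d-1)/2$ upper entries are independent $\mathcal N(0,\gamma^2)$, with $\gamma=30\alpha/\sqrt d$. Gradients below refer to these $k$ coordinates.

**Information in the transcript.** Let $\psi$ be the logarithmic derivative of the source density. It is odd, and $\mathbb E\psi(s_1)^2\le1/(1-\rho^2)$. For skew $X$ and $0\le f\le1$,
$$\frac d{dt}F_f(Ae^{tX})\Big|_{t=0}=-\mathbb E\Big[f(As)\sum_{j<l}X_{jl}\big(\psi(s_j)s_l-\psi(s_l)s_j\big)\Big].$$
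The summands are orthogonal by parity, so the derivative is at most $C\|X\|_F$ in absolute value. The exponential map is $1$-Lipschitz in Frobenius norm on skew matrices. Hence $\|\nabla F_f\|\le C$.

By (1), the score $\nabla\ln P_A[y]$ is a sum of $n$ terms, one per user, each of norm at most $C\varepsilon$. Terms of distinct users are orthogonal in expectation. Indeed, the expected product of their coordinates is the total mass of a product measure in which two factors are derivatives of $P_A$, and those factors have mass zero. So the expected squared norm of the score is at most $Cn\varepsilon^2$. Apply Lemma E.4(a) to each function $\Theta\mapsto P_A[y]$ and sum over full transcripts. This gives
$$I(\Theta;Y)\le C\gamma^2n\varepsilon^2 .$$

**Information needed.** If $\alpha_0$ is small, then $\|\Theta\|_{\rm op}\le0.1$ with probability at least $0.99$. Suppose that one output is $\alpha$-accurate for two matrices $\Theta,\Theta'$ that satisfy this bound. The $j$th columns of $e^\Theta$ and $e^{\Theta'}$ are within $0.1$ of $e_j$, so the same permutation and signs are used for both. Therefore $\|e^\Theta-e^{\Theta'}\|_F\le2\alpha\sqrt d$.

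The power series gives $\|e^\Theta-e^{\Theta'}\|_F\ge(2-e^{0.1})\|\Theta-\Theta'\|_F$. So, for a fixed output, all such $\Theta$ lie in a ball of radius $3\alpha\sqrt d$ in $\mathbb R^k$. The prior mass of that ball is at most
$$\Big(\frac{3\alpha\sqrt{ed}}{\gamma\sqrt k}\Big)^k\le e^{-k}.$$
Lemma E.4(b), averaged over the public randomness, gives $(2/3-0.01)k\le C\gamma^2n\varepsilon^2+\ln2$. This is the claim. ∎

## Appendix C. Proof of Theorem 3.2

In this appendix $L=\ln(d/(\alpha\varepsilon))$. An event is *likely* if it fails with probability at most $e^{-cL^2}$, given the past. We use at most $e^{CL}$ likely events, so they all hold with probability at least $1-1/d$.

**Lemma C.1 (Private means).** Let $\phi$ take values in tensors of a fixed order at most four over $\mathbb R^d$. Suppose that $(\mathbb E\|\phi\|_F^q)^{1/q}\le\beta q^2$ for all $q\ge2$, and that $m\le e^{CL}$. Put $\nu=\beta L^8/(\varepsilon\sqrt m)$ and $E=\mathrm{Mean}(\phi,\beta,m)-\mathbb E\phi$. It is likely that $\|E\|_{\rm op}\le\sqrt d\,\nu$. For each fixed $v$ with $\|v\|_F\le1$, it is likely that $|\langle E,v\rangle|\le\nu$.

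*Proof.* The $L^q$ norm of $\langle g,\phi\rangle$ is at most $\beta q^{5/2}$. Taking $q=L^2$ shows that clipping occurs with probability at most $e^{-L^2}$. Since $\mathbb E[g\langle g,\phi\rangle]=\mathbb E\phi$, Hölder's inequality bounds the bias in any unit direction by $C\beta e^{-L^2/4}\le\nu/4$.

The terms $(3\lambda/\varepsilon)b_i\langle g_i,v\rangle$ are independent and sub-Gaussian with parameter $C\lambda/\varepsilon$. Hence $\Pr[|\langle E,v\rangle|>t\nu/2]\le2e^{-ct^2L^4}$ for $t\ge1$. For the operator norm, take $t=\sqrt d$ and a union bound over tensor products of points from a $1/8$-net of the sphere. ∎

Every call in Algorithm 2 meets the moment condition if $C_K$ is large. For $xx^\top$ and $\langle u,z\rangle^3z$, this follows from sub-Gaussianity and Hölder's inequality. The remaining call is checked in the proof of Lemma C.2.

By Lemma C.1, it is likely that
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C\omega,\qquad \omega=\min\Big\{\frac1{\sqrt d\,L^{11}},\ \frac\alpha{L^2}\Big\}.$$
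Write $z=Bs$ with $B=\hat\Sigma^{-1/2}A$, and put $\Delta=BB^\top-I$. The maps $\Sigma\mapsto\Sigma^{\pm1/2}$ are Lipschitz in operator norm on matrices with spectrum in $[1/(2K^2),2K^2]$. Therefore
$$\|B-O\|_{\rm op}+\|\Delta\|_{\rm op}\le C\omega,\qquad \max_j|o_j^\top\Delta o_j|\le\frac C{dL^{11}}. \tag{7}$$
For the second bound, note that $\Delta$ is within $C\omega^2$ of $\Sigma^{-1/2}(\Sigma-\hat\Sigma)\Sigma^{-1/2}$ in operator norm. Then apply Lemma C.1 in the $d$ fixed directions $\Sigma^{-1/2}o_jo_j^\top\Sigma^{-1/2}$.

**Lemma C.2 (Noise in one evaluation).** Let $\eta=L^{-10}$. For any symmetric $G$ chosen before the evaluation, it is likely that $E=\hat{\mathcal T}(G)-\mathcal T(G)$ satisfies
$$\|E\|_{\rm op}\le\eta\|G\|_{\rm op},\qquad\max_j|o_j^\top Eo_j|\le\eta\|G\|_{\rm op}/\sqrt d .$$

*Proof.* Scale so that $\|G\|_{\rm op}=1$. By (7), $|\langle G,\Delta\rangle|\le d\|\Delta\|_{\rm op}\le\sqrt d$. By Lemma E.3(c), the $L^q$ norm of $z^\top Gz-\operatorname{tr}G$ is then at most $Cq\sqrt d$. That of $\|zz^\top-I\|_F$ is at most $Cqd$. So Lemma C.1 applies with $\nu\le C/(\sqrt dL^{11})$.

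Let $b_j$ be the columns of $B$. The quantity that $\hat{\mathcal T}(G)$ estimates is
$$B\operatorname{diag}(\kappa_j\,b_j^\top Gb_j)B^\top+2\big((I+\Delta)G(I+\Delta)-G\big)+\langle G,\Delta\rangle\Delta .$$
By (7), the first two terms sum to $\mathcal T(G)$ up to an error of operator norm $C\omega$. The third has operator norm at most $C/L^{11}$, and its diagonal entries in the basis $O$ are at most $C/(\sqrt dL^{11})$. Adding the error from Lemma C.1 proves both bounds. ∎

From now on, matrices are written in the basis $O$. We let $\operatorname{diag}G$ and $\operatorname{off}G$ be the diagonal and off-diagonal parts of $G$. Note that $\|\operatorname{off}G\|_{\rm op}\le2\|G\|_{\rm op}$.

**Lemma C.3 (Cleaning).** After Step 3, it is likely that $\|G_i-\operatorname{diag}W_i\|_{\rm op}\le L^{-5}$ for all $i$.

*Proof.* Consider a phase that starts at $G$, and put $\theta=\|G\|_{\rm op}$. Without noise, a step keeps $\operatorname{off}X$ and multiplies $X_{jj}$ by $1-\kappa_j^2/\bar\kappa^2\in[0,1-c]$. By two applications of Lemma C.2, the noise in a step has operator norm at most $3\eta\|X\|_{\rm op}$ and diagonal entries at most $3\eta\|X\|_{\rm op}/\sqrt d$. By induction, $\|X\|_{\rm op}\le3\theta+36k\eta\theta\le4\theta$ throughout the phase. Its result $G^+=G-X$ therefore satisfies
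$$\|\operatorname{off}G^+\|_{\rm op}\le CL\eta\theta,\qquad|G^+_{jj}-G_{jj}|\le e^{-cL}|G_{jj}|+CL\eta\theta/\sqrt d . \tag{8}$$

The law of $W_i$ is orthogonally invariant, so its diagonal entries are independent standard Gaussians. It is likely that they are at most $2L$ in absolute value and that $\|W_i\|_{\rm op}\le L^2\sqrt d$. By (8) and induction, after $t\le k+1$ phases the diagonal entries are at most $3L$ and
$$\theta\le6L+2^{-t}L^2\sqrt d .$$
The total change in each diagonal entry is at most $(k+1)(3Le^{-cL}+CL^3\eta)\le CL^{-6}$. After $k$ phases, $\theta\le2L^2$. So the last phase leaves an off-diagonal part of norm at most $CL^3\eta$. ∎

*Proof of Theorem 3.2.*

**Extraction.** Let $w_j=((W_i)_{jj})_{i\le p}$. These are independent standard Gaussian vectors, so it is likely that
$$|\langle w_j,w_l\rangle-p\,\mathbf 1[j=l]|\le p/100\quad\text{for all }j,l.$$
By Lemma C.3, the matrix $\sum_i\xi_iG_i$ is within $\sqrt p\,L^{-5}\|\xi\|$ of the diagonal matrix with entries $\langle\xi,w_j\rangle$. By Lemma E.5, every accepted vector is within $L^{-3}$ of some $\pm o_j$.

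Fix $j$ and write $\xi=t\,w_j/\|w_j\|+\xi_\perp$. With probability at least $d^{-3}$, we have $2\sqrt{\ln d}\le t\le3\sqrt{\ln d}$. Independently, with probability at least $1/2$, we have $\|\xi_\perp\|\le2\sqrt p$ and $\max_l\langle\xi_\perp,w_l\rangle\le1.5\sqrt{p\ln d}$. On both events, $\langle\xi,w_j\rangle$ exceeds all other entries by at least $0.4\sqrt{p\ln d}\ge2\|\xi\|$, and a vector near $\pm o_j$ is accepted. It is thus likely that Step 4 keeps exactly one vector for each $j$.

**Refinement.** By Lemma C.1 and (7), it is likely that each update, before normalization, equals
$$\sum_l\kappa_l\langle o_l,u\rangle^3o_l+e,\qquad\|e\|_2\le C\alpha/L^2 .$$
Let $\vartheta\le1/L$ be the tangent of the angle between $u$ and the line through $o_j$. The update has a component of size at least $1/(2K)$ along $o_j$. Its orthogonal component has size at most $\bar\kappa\vartheta^3+\|e\|_2$. The new tangent is therefore at most $\vartheta/3+C\alpha/L^2$. Since $e^{-L}\le\alpha$, after $k$ steps the tangent is at most $C\alpha/L$. As $a_j=\Sigma^{1/2}o_j$, the output is within $C\alpha/L\le\alpha$ of $\pm a_j$.

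**Resources.** The number of users is $(1+2pk(k+1))m_1+d(k+1)m_2$, which is within the stated bound. Running the $p$ cleanings in parallel, and then the $d$ refinements, takes $O(k^2)$ rounds. The analyst performs polynomially many matrix operations. ∎

## Appendix D. Proof of Theorem 4.1

**Part (a).** We use the notation of Appendix A, with $N=n$. The function $f_{i,Y}$ depends only on the message of user $i$. The law of that message is within a factor $e^\varepsilon$ of a law that does not depend on $A$. Hence $\Pr[A\in\mathcal B(f_{i,Y})]\le e|\mathcal J|e^{-L^3}$. Summed over all users, this is at most $1/(2d)$.

Fix $j$. Let $\mathcal E(A)$ be the set of full transcripts with $|\langle\hat u,a_j\rangle|\ge1/2$ and $A\notin\mathcal B(f_{i,y})$ for all $i$. Let $R$ be the $(\{j\},[d])$-move. On $\mathcal E(A)$, inequality (2) and Lemma A.3 give $\mathbb E_R\sum_i\delta_i^2\le d/L$. For a fixed unit vector $\hat u$, the event $|\langle\hat u,a_j\rangle|\ge1/2$ is local of level $2e^{-d/8}$. The argument for (3), now with $V=2d/L$, and Lemma A.2 yield
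$$\mathbb E_AP_A[\mathcal E(A)]\le2e^{Cd/L}(2e^{-d/8})^{1/3}\le\frac1{2d^2}.$$
Sum over $j$. ∎

**Part (b).** Apply Algorithm 1 to $xx^\top$ and to $x^{\otimes4}$, with scales $C_Kd$ and $C_Kd^2$. By Lemma C.1, $\tilde O(d^5/(\alpha\varepsilon)^2)$ users estimate both moments to operator norm $\delta=c\alpha$, for any fixed $c>0$. Whiten the fourth moment with $\hat\Sigma^{-1/2}$ and subtract the standard Gaussian fourth moment. The result is within $C\delta$ of $T=\sum_j\kappa_jo_j^{\otimes4}$ in operator norm.

Choose any $T'=\sum_j\kappa_j'u_j^{\otimes4}$ within that distance of the estimate, with orthonormal $u_j$ and $|\kappa_j'|\ge1/K$. One exists, since $T$ qualifies. The matrix $T(u_j,u_j,\cdot,\cdot)$ is diagonal in the basis $O$, and it is within $C\delta$ of $\kappa_j'u_ju_j^\top$. By Lemma E.5, applied after a change of sign if necessary, $u_j$ is within $C\delta$ of some $\pm o_l$. Orthonormality makes these indices distinct. For small $c$, the vectors $\hat\Sigma^{1/2}u_j$ are $\alpha$-accurate. ∎

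## Appendix E. Technical lemmas

The following facts are standard.

**Lemma E.1 (Hypercontractivity).** A spherical harmonic $h$ of degree $\ell$ satisfies $\|h\|_q\le(q-1)^{\ell/2}\|h\|_2$ for $q\ge2$.

This follows from Gaussian hypercontractivity [18] for the homogeneous extension of $h$, because the length and direction of a Gaussian vector are independent.

**Lemma E.2 (Spherical averages [3]).** The operator that averages a function over $\{v:\|v\|=1,\ \langle v,u\rangle=t\}$ multiplies harmonics of degree $\ell$ by $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^\ell$. Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Moreover, a harmonic of degree $\ell$ satisfies $\|h\|_\infty\le d^{\ell/2}\|h\|_2$.

**Lemma E.3 (Random matrices and quadratic forms [9, 23]).**

(a) A $d\times q$ matrix of independent random signs, or of standard Gaussians, has norm at most $\sqrt d+C\sqrt q+t$, except with probability $2e^{-ct^2}$.

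(b) An $m\times r$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt r-t$, except with probability $e^{-t^2/2}$.

(c) Under Assumption 1.1, the $L^q$ norm of $s^\top Gs-\operatorname{tr}G$ is at most $Cq\|G\|_F$ for $q\ge2$.

**Lemma E.4 (Log-Sobolev and Fano inequalities).**

(a) For $\Theta\sim\mathcal N(0,\gamma^2I)$ and positive smooth $F$,
$$\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF\le\tfrac{\gamma^2}2\,\mathbb E\big[\|\nabla F\|^2/F\big].$$

(b) If each set $\mathcal S(y)$ has prior probability at most $e^{-k}$, then $k\Pr[\Theta\in\mathcal S(Y)]\le I(\Theta;Y)+\ln2$.

**Lemma E.5 (Weyl and Davis–Kahan [23]).** Let $M,M'$ be symmetric with $\|M-M'\|_{\rm op}\le\delta$. Their ordered eigenvalues differ by at most $\delta$. If the two largest eigenvalues of $M$ differ by $\gamma>2\delta$, then the top unit eigenvectors of $M$ and $M'$ are within $3\delta/\gamma$ of each other, up to sign.
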